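# A Quantitative Double Glider Theorem for Cellular Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *simple cellular game*, each integer carries a black or white cell. A cell lives with a probability, strictly between 0 and 1, that depends on nearby colors. A cell that dies copies its nearest living neighbor on a random side. Levine proved that, in a left/right symmetric game, a finite set of black cells almost surely does not expand in one direction only.

In this paper, that theorem is made quantitative under the same hypotheses. Almost surely, if black survives, it has advanced at least $(\kappa-o(1))\log\log n$ in each direction by generation $n$, for an explicit $\kappa>0$. Moreover, every cell is black infinitely often. A bound for finite times is also given.

Without symmetry, it is shown that a surviving finite set either returns to every cell infinitely often or escapes to one side. No game allows escape to both sides.

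Finally, Levine's conjecture on half-infinite initial conditions is proved for monotone games with left/right and black/white symmetry. Examples show that one-sided escape can occur without symmetry, or with three strategies.

## 1 Introduction

A *cellular game* is a model of evolution in which the cells of a lattice compete with their neighbors, and the losers adopt the strategies of the survivors. We study the following two-strategy games, introduced by Levine [7].

**Definition 1.1.** A **simple cellular game** of radius $r\ge1$ has one cell, black or white, at each integer. A table $G$ assigns a number in $(0,1)$ to each word of $2r+1$ colors. In each generation:

1. Each cell lives, independently, with the probability that $G$ assigns to the colors within distance $r$ of it.
2. Living cells retain their colors. Each dead cell tosses its own fair coin to select a side, and takes the color of the nearest living cell on that side.

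The game is **left/right symmetric** if reversing words leaves $G$ unchanged. It is **black/white symmetric** if exchanging colors does so.

Let $X_t$ be the set of black cells at the start of generation $t$. Unless otherwise stated, $X_0$ is finite and nonempty. Black **survives** if $X_t$ is never empty. The interval from $L_t=\min X_t$ to $R_t=\max X_t$ is the **zone of uncertainty**.

Cellular games are studied in [6] and [7]. The main result of [7], the Double Glider Theorem, concerns left/right symmetric games. It says that the zone almost surely does not extend arbitrarily far on one side only. It gives no rate, and I know of no later improvement of it.

More is known about related systems under stronger hypotheses. Attractive spin systems are treated in [1] and [4]. Birkner, Callegaro and Černý [2] obtain a linear speed for non-monotone systems of finite range, under assumptions that include a comparison with supercritical oriented percolation. Our main theorem uses neither monotonicity nor such a comparison.

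Let $q$ be the probability that a cell dies when its whole neighborhood is white, and put
$$\kappa=\frac1{\log(2/q)},\qquad M_t=\max\bigl(\{2\}\cup\{|x|:x\in X_s,\ s\le t\}\bigr).$$
The main result, Theorem 3.6, applies to every left/right symmetric simple game and every finite $X_0$. It states that, for $0<\delta<\kappa$,
$$P\Bigl(X_n\ne\emptyset,\ \max_{t\le n}R_t\le\delta\log\log n\Bigr)=O\Bigl(\frac1{\log\log n}\Bigr).$$
It also states that, almost surely on survival,
$$\liminf_{n\to\infty}\frac{\max_{t\le n}R_t}{\log\log n}\ge\kappa,\qquad \limsup_{t\to\infty}\frac{R_t}{\log M_t}\ge\kappa,$$
and every finite interval is entirely black infinitely often. The same bounds hold for $-L_t$. Thus, if the zone spreads linearly on one side, it infinitely often reaches distance of order $\log t$ on the other. These orders are not claimed to be optimal.

Section 2 shows how a single black cell can be split from the zone. Section 3 contains the main theorem, and also Theorem 3.5, which needs no symmetry. Section 4 proves the conjecture of [7, §3.3] in the monotone case; the general case remains open. Section 5 gives the examples.

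The idea of splitting off a reflected copy of the process is Levine's. So are the use of a zero-one law and the device, in Lemma 2.5, of keeping a dying domain alive until it has produced a new cell. The decomposition into two gliders in Theorem 3.5 develops a remark in [7, §3.3]. The new ingredient is Lemma 3.2, which adds up many unlikely splittings without counting a history too often. Its choice of a first splitting resembles the decomposition of self-avoiding bridges in [5].

## 2 Guards and Separation

Let $\alpha>0$ be the least of all life and death probabilities, and let $\theta=q/2$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ and $r$, unless stated otherwise.

In generation $t$, each site $x$ receives an independent uniform variable $U_{t,x}\in[0,1]$ and an independent fair coin. The cell lives if $U_{t,x}$ is at most its life probability. These **variables** drive the processes started from all sets, at all times. Let $\mathcal F_t$ be generated by the variables of generations before $t$.

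Two standard facts are used [3]. If $A_t\in\mathcal F_{t+1}$, then almost surely infinitely many $A_t$ occur exactly when $\sum_t P(A_t\mid\mathcal F_t)=\infty$ (conditional Borel–Cantelli). Also, $P(A\mid\mathcal F_t)\to1_A$ almost surely (Lévy's law).

The following is a variant of Levine's effective zone of uncertainty.

**Definition 2.1.** The **right guard** $\rho_t$ is the first living cell to the right of all living black cells in generation $t$. The **left guard** $\lambda_t$ is its mirror image. If no black cell lives, put $\rho_t=-\infty$ and $\lambda_t=+\infty$.

Guards are white, and $X_{t+1}\subset(\lambda_t,\rho_t)$.

**Lemma 2.2.** *Let $X_t\neq\emptyset$ and $j\ge1$. The following statements, and their mirror images, hold in every simple game.*

*(a) Condition on $\mathcal F_t$ and on which cells live in generation $t$. If a black cell lives, then $R_{t+1}<\rho_t-j$ has probability at most $2^{-j}$.*

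*(b) $P(R_{t+1}\ge R_t+j\mid\mathcal F_t)\ge cq^j$, and $P(\rho_t>R_t+j\mid\mathcal F_t)\le(1-\alpha)^j$.*

*(c) From $\{0\}$, some translate of any given finite nonempty set is reached in two generations with positive probability.*

*Proof.* (a) The cells between the last living black cell and $\rho_t$ become black independently, each with probability $1/2$.

(b) For the first bound, let $R_t$ live, let the next $j$ cells die, and let the last of them point left. The second event requires those $j$ cells to die.

(c) Place the set inside $[2,k]$. Let $-1,0,k+1$ live and $1,\dots,k$ die, with coins that write the set. Next, let every cell of $[-1,k+1]$ live except $0$. ∎

By (b) and Borel–Cantelli, almost surely on survival, $M_t\ge c\log t$ and $M_{t+1}\le M_t+C\log t$ for all large $t$. Hence, on survival,
$$M_t\to\infty,\qquad \frac{\log M_{t+1}}{\log M_t}\to1,\qquad \limsup_{t\to\infty}\frac{\log M_t}{\log t}\le1. \tag{1}$$

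**Definition 2.3.** In generation $t$, a process $Y$ **keeps left of** $b$ if $Y_t\subset(-\infty,b]$ and its right guard is at most $b$. A process $Z$ **keeps right of** $b$ if $Z_t\subset(b+r,\infty)$ and its left guard exceeds $b+r$.

**Lemma 2.4.** *Given $Y_t$, the variables at sites $\le b$ determine whether $Y$ keeps left of $b$. If it does, they also determine its right guard and $Y_{t+1}$. The corresponding statement holds for $Z$ and the sites $>b+r$. If both processes keep to their sides, then $Y_t\cup Z_t$ evolves to $Y_{t+1}\cup Z_{t+1}$.*

*Proof.* A process contained in $(-\infty,b]$ keeps left exactly when the last living cell in that half-line is white. All cells beyond that one then become white. This proves the first assertions.

Cells $\le b$ see the same neighborhoods in $Y_t\cup Z_t$ as in $Y_t$, and cells $>b+r$ see the same neighborhoods as in $Z_t$. So the living black cells, and the runs of dead cells adjoining them, are those of the separate processes. These and the coins determine the next black set. ∎

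Now fix $X_t=\eta$ and a white cell $x$. Let $O_x$ be the event that, in generation $t$, cell $x$ lives and every black cell to its right dies. Then $\rho_t=x$ exactly when $O_x$ occurs and the last living cell before $x$ is black.

On $O_x$, the next black set $\eta'$ is a function of the variables at sites $<x$. We use this function to define $\eta'$ off $O_x$ as well.

**Lemma 2.5.** *Let $Y$ be the process started from $\eta'$ at time $t+1$. For each $j\ge0$ there is an event $O^*_{x,j}$ such that:*

1. *It depends only on sites $\ge x$ in generation $t$, and on sites $>x$ in generations $t+1$ and $t+2$.*
2. *$P(O^*_{x,j})\ge c\,\theta^jP(O_x)$.*
3. *Suppose it occurs, and the last living cell before $x$ in generation $t$ is black. Then $X_{t+1}=\eta'\cup I$, where $I$ is an interval beginning at $x+r+2$. If also $Y$ keeps left of $x$ in generations $t+1$ and $t+2$, then $X_{t+3}=Y_{t+3}\cup\{z\}$ for some $z\ge x+j$.*

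*Proof.* Put $a=x+r+2$. We first prescribe generation $t$.

*Case I: $a+1$ is white.* Put $e=a$. Let $x,\dots,a$ die and $a+1$ live. The coins of $x,\dots,a-1$ point right, and that of $a$ points left.

*Case II: $a+1$ is black.* Let $e$ be the last cell of the black run containing it. Let $x$, $a+1$, $e$ and $e+1$ live, and let $x+1,\dots,a$ die. The coins of $x+1,\dots,a-1$ point left, and that of $a$ points right.

In both cases, let all black cells beyond $e+1$ die. The first living cell at or after $x$ is white, so the cells before $x$ receive the same colors as on $O_x$. Under the hypothesis of item 3, therefore, $X_{t+1}=\eta'\cup I$ with $I=[a,e]$.

Let $q_1$ be the death probability in an all-black neighborhood. Apart from the deaths beyond $e+1$, which $O_x$ also requires, we have made only boundedly many demands. In Case II, $O_x$ requires all of $[a+1,e]$ to die, and all but $2r$ of these cells have all-black neighborhoods. So in both cases our prescription has probability at least $c\,q_1^{-|I|}P(O_x)$.

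Let $Z$ start from $I$ at time $t+1$, and put $z=e+j+2$. We prescribe two generations of $Z$.

- First, $a-1$, $a$, $e$ and $z+1$ live, and $e+1,\dots,z$ die. The coins of these dead cells point right, except that of $z$. This has probability at least $c\theta^j$, and yields $I\cup\{z\}$.
- Second, all of $I$ dies, while $a-1$, $e+1$, $z-1$, $z$ and $z+1$ live. This has probability at least $c\,q_1^{|I|}$, and yields $\{z\}$.

In both generations $Z$ keeps right of $x$. Let $O^*_{x,j}$ be the intersection of the three prescriptions. The powers of $q_1$ cancel, giving item 2, and Lemma 2.4 gives item 3. ∎

## 3 The Quantitative Double Glider Theorem

The plan is as follows. Suppose a single cell can travel far to the right while backing up at most $K$ sites. We show that every configuration then has a chance of advancing almost as far.

If the right border does not advance, it has either many peaks or one peak followed by a large drop. In the first case there are many opportunities, each of probability about $\theta^K$, to release a cell with $K$ sites of room behind it. In the second case the drop supplies the room, and one opportunity suffices.

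**Definition 3.1.** Let $K,D,S$ be positive integers. Let $p(K,D,S)$ be the probability that, starting from $\{0\}$, there is a $u\le S$ such that $R_u\ge D$ and $\lambda_t\ge-K$ for all $t<u$. Put
$$m=K+r+1,\qquad N=\lceil\theta^{-m}\rceil,\qquad H=mN.$$

**Lemma 3.2.** *In any simple game, let $D>H$, $p=p(K,D,S)$ and $n=7DS$. For every finite nonempty $X_0$,*
$$P\bigl(X_n=\emptyset,\ \text{or }\rho_t>R_0+D-H\text{ for some }t<n\bigr)\ge cp.$$

*Proof.* Assume $p>0$ and $R_0=0$. Let $\sigma$ be the first $t$ with $\rho_t>D-H$; thus $\{\sigma\ge t\}\in\mathcal F_t$. Put
$$E=\{\rho_0>0,\ X_n\ne\emptyset,\ \sigma\ge n\}.$$
We prove that
$$P(E)\le \frac Cp\,P(\sigma<n). \tag{2}$$
This suffices. Indeed $P(\rho_0>0)\ge\alpha$, so the probability $f$ in the lemma satisfies $\alpha-f\le Cf/p$.

*Step 1: Launches.* Call a time $T$ a **launch** if $X_T\ne\emptyset$, $R_T>-H$, and no black cell lies strictly between $b_T=R_T-m$ and $R_T$. Let $Y^T$ and $Z^T$ be the processes started at time $T$ from $X_T\setminus\{R_T\}$ and $\{R_T\}$. The launch is:

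- **free** if $Y^T$ keeps left of $b_T$ in generations $T,\dots,T+S-1$;
- **good** if $Z^T$ realizes the event of Definition 3.1, translated to start at $(R_T,T)$;
- **pending at** $t\ge T$ if $Z^T_t\neq\emptyset$ and, in generations $T,\dots,t-1$, $Y^T$ keeps left and $Z^T$ keeps right of $b_T$.

Whether $T$ is pending at $t$ is determined by $\mathcal F_t$. If it is, Lemma 2.4 gives
$$X_t=Y^T_t\cup Z^T_t,\qquad Y_t^T\subset(-\infty,b_T],\qquad Z^T_t\subset(b_T+r,\infty).$$
Its freeness is then determined by $\mathcal F_t$ and the remaining variables at sites $\le b_T$.

A free and good launch stays pending until $Z^T$ reaches $R_T+D>D-H$. Therefore it forces $\sigma<T+S$, and it is pending at every $t$ with $T\le t\le\sigma$.

For $t\le n-S$, let $A_t$ be the event that $\sigma\ge t$, that $t$ is a free launch, and that no free launch $T<t$ is pending at $t$. We claim that
$$p\sum_t P(A_t)\le P(\sigma<n). \tag{3}$$
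The events $A_t\cap\{t\text{ is good}\}$ are disjoint and imply $\sigma<n$, by the preceding paragraph. It remains to show that each has probability $pP(A_t)$.

Condition on $\mathcal F_t$, with $t$ a launch. Suppose some pending launch $T<t$ has $b_T>b_t$. Then $Z^T_t=\{R_t\}$ and $Y^T_t=Y^t_t$. So if $t$ is free, $T$ is free too, and $A_t$ is impossible.

Otherwise every pending launch has $b_T\le b_t$, and $A_t$ depends only on variables at sites $\le b_t$. Goodness depends only on sites $>b_t$, and has probability $p$. This proves (3).

*Step 2: Peaks produce launches.* For $t\le n-S-3$ and $j\in\{0,m\}$, let $B_{t,j}$ be the event that:

- $\sigma\ge t$ and $\rho_t>-H$;
- $\rho_{t+s}\le\rho_t+j-m$ for $1\le s\le S+2$;
- no free launch $T\le t$ is pending at $t$.

We claim that
$$c\,\theta^jP(B_{t,j})\le P(t\le\sigma<t+3)+\sum_{u=t+1}^{t+3}P(A_u). \tag{4}$$

Condition on $\mathcal F_t$, with $\sigma\ge t$. Fix a white cell $x>-H$, and consider the event $B_{t,j}\cap\{\rho_t=x\}$.

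Suppose a launch $T$ pending at $t$ has $b_T\ge x$. On the event considered, all of $Z^T_t$ dies in generation $t$. The process $Y^T$ then has right guard $x$, and agrees with $X$ from time $t+1$ on. The bounds on $\rho_{t+s}$ make $T$ free, a contradiction. So the event is empty for such $x$, and we discard them.

For the remaining $x$, every pending launch has $b_T<x$. With $Y$ as in Lemma 2.5,
$$B_{t,j}\cap\{\rho_t=x\}=O_x\cap F_x,$$
where $F_x$ is the event that:

- the last living cell before $x$ in generation $t$ is black;
- the right guards of $Y$ in generations $t+1,\dots,t+S+2$ are at most $x+j-m$;
- no launch pending at $t$ is free.

By Lemma 2.4, $F_x$ depends only on sites $<x$ in generation $t$ and sites $\le x$ afterwards. It is therefore independent of $O_x$, and also of $O^*_{x,j}$. Hence
$$P(F_x\cap O^*_{x,j}\mid\mathcal F_t)\ge c\,\theta^jP(F_x\cap O_x\mid\mathcal F_t).$$
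The events on the left are disjoint as $x$ varies, since on each the last black run of $X_{t+1}$ begins at $x+r+2$.

On $F_x\cap O^*_{x,j}$ we have $X_{t+3}=Y_{t+3}\cup\{z\}$, with $z-m\ge x+j-m$. Thus $t+3$ is a free launch. Let $u$ be the first free launch in $(t,t+3]$. Any launch $T\le t$ pending at $u$ was pending at $t$, and so is not free. Therefore either $t\le\sigma<u$ or $A_u$ occurs. Summing over $x$ proves (4).

*Step 3: There are enough peaks.* Suppose $E$ occurs. Put $t_0=0$, and let $t_{i+1}$ maximize $\rho$ on $(t_i,t_i+S+2]$. Write $d_i=\rho_{t_i}-\rho_{t_{i+1}}$. Stop at the first index for which $d_i\ge m$, or at the $N$th index for which $d_i\ge0$, whichever comes first.

Before stopping, the total descent is less than $mN=H$. All the heights $\rho_{t_i}$ up to the stopping index thus lie in $(-H,D-H]$. Each ascent is at least $1$, so there are fewer than $D$ ascents. The stopping index is consequently less than $D+N\le2D$, and its time is at most $n-S-3$.

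If there is no free launch $T\le n-S$, then either some $B_{t,0}$ occurs or at least $N$ of the $B_{t,m}$ occur. In both cases,
$$\sum_t\bigl(1_{B_{t,0}}+\theta^m1_{B_{t,m}}\bigr)\ge1.$$
If there is such a launch, the first one gives an event $A_T$. Therefore
$$P(E)\le\sum_tP(A_t)+\sum_t\bigl(P(B_{t,0})+\theta^mP(B_{t,m})\bigr).$$
Now (4) and (3) give (2). ∎

**Definition 3.3.** A game **leans right** if, from some finite $X_0$, there is positive probability that black survives and
$$\limsup_{t\to\infty}\frac{-L_t}{\log M_t}<\kappa.$$
Leaning left is defined in the same way, with $R_t$ in place of $-L_t$.

In particular, a game leans right if black can survive, with positive probability, while $L_t$ stays bounded below.

**Lemma 3.4.** *Suppose a simple game leans right. Then, from every finite $X_0$, almost surely on survival,*
$$\limsup_{t\to\infty}\frac{R_t}{\log t}\ge\frac1{\log(1/q)}.$$
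*Consequently, no simple game leans both ways.*

*Proof.* By Lemma 2.2(c) and (1), the event in Definition 3.3 has positive probability from $\{0\}$. By (1) again, there is a $\delta\in(0,\kappa)$ such that, with positive probability, black survives and $-L_{t+1}\le\delta\log M_t$ for all large $t$.

By Lemma 2.2(a) and conditional Borel–Cantelli, $-\lambda_t\le\delta\log M_t+1$ for all large $t$, almost surely on this event. So, for some $K_0\ge1$, the event
$$\Lambda=\{\text{black survives, and }-\lambda_t\le\delta\log M_t+K_0\text{ for all }t\}$$
has probability $2p_0>0$ from $\{0\}$.

For large $D$, put
$$K=\lceil\delta\log D+K_0\rceil,\qquad S=\lceil Dq^{-D-K}\rceil.$$
Then $H=O(D^{\delta/\kappa}\log D)=o(D)$.

Let $u$ be the first time that $M_u\ge D$. On $\Lambda$, we have $\lambda_t\ge-K$ for $t<u$, and so $R_u\ge D$. In any generation with $R_t\ge-K$, Lemma 2.2(b) gives probability at least $cq^{D+K}$ of reaching $D$. Hence $P(\Lambda,\ u>S)\le e^{-cD}$, and $p(K,D,S)\ge p_0$ for large $D$. Also, $n=7DS$ satisfies $\log n\sim D\log(1/q)$.

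Now take any finite $X_0$ and any $0<\gamma<1/\log(1/q)$. Let $\Gamma$ be the event that black survives and $\rho_t\le\gamma\log t$ for all large $t$. Fix a time $s$. On $\Gamma$, for all large $D$,
$$X_{s+n}\neq\emptyset,\qquad \max_{s\le t<s+n}\rho_t\le R_s+D-H.$$
Lemma 3.2, applied at time $s$, and Fatou's lemma give $P(\Gamma\mid\mathcal F_s)\le1-cp_0$. This holds for every $s$, so $P(\Gamma)=0$ by Lévy's law.

Thus, on survival, $\rho_t>\gamma\log t$ infinitely often. By Lemma 2.2(a) and conditional Borel–Cantelli, $R_{t+1}=\rho_t-1$ at infinitely many of these times. This proves the bound.

Finally, (1) gives $\limsup R_t/\log M_t\ge1/\log(1/q)>\kappa$ almost surely on survival. So the game does not lean left. ∎

**Theorem 3.5.** *In every simple cellular game, symmetric or not, and from every finite $X_0$, almost surely exactly one of the following occurs:*

1. *Black dies out.*
2. *Every finite interval is entirely black at infinitely many times.*
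3. *Black survives and $R_t\to-\infty$.*
4. *Black survives and $L_t\to+\infty$.*

*No game gives positive probability to both 3 and 4, even from different finite initial sets.*

*Proof.* Outcomes 3 and 4, if they have positive probability, make the game lean left and right respectively. So the last assertion follows from Lemma 3.4.

Suppose some cell $x$ is black infinitely often, and let $k\ge|x|$. Whenever $x$ is black, there is probability bounded below that it lives while all other cells of $[-k,k]$ die and point toward it. Outcome 2 follows by conditional Borel–Cantelli.

Suppose instead that each cell is black only finitely often. If the last living cell in $(-\infty,0]$ is black, then cell $0$ is black in the next generation with probability at least $1/2$. So this happens only finitely often. The same applies to the first living cell in $[r+1,\infty)$.

Hence there is a time $s$ after which these two living cells are always white, and $[0,r+1]$ contains no black cell. Start $Y$ and $Z$ at time $s$ from the left and right parts of $X_s$. By Lemma 2.4, they keep left and right of $0$ forever, and their union is $X$.

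If $Y$ survives, it has outcome 3. If $Z$ survives, it has outcome 4. For each deterministic $s$, conditionally on $\mathcal F_s$, each of these processes has the law of the game from a finite set. One of the two outcomes has probability $0$ for this game, so almost surely at most one of them survives. ∎

We can now prove the main result.

**Theorem 3.6 (The Quantitative Double Glider Theorem).** *Let $G$ be a left/right symmetric simple cellular game, and let $X_0$ be finite and nonempty.*

*(a) For $0<\delta<\kappa$ there is a constant $C'$, depending on $G$, $\delta$ and $X_0$, such that for all $n\ge3$,*
$$P\Bigl(X_n\ne\emptyset,\ \max_{t\le n}R_t\le\delta\log\log n\Bigr)\le\frac{C'}{\log\log n}.$$

*(b) Almost surely on survival, $\displaystyle\liminf_{n\to\infty}\frac{\max_{t\le n}R_t}{\log\log n}\ge\kappa$.*

*(c) Almost surely on survival, $\displaystyle\limsup_{t\to\infty}\frac{R_t}{\log M_t}\ge\kappa$.*

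*(d) Almost surely on survival, every finite interval is entirely black at infinitely many times.*

*Parts (a)–(c) also hold with $-L_t$ in place of $R_t$.*

*Proof.* A symmetric game that leans one way leans both ways. By Lemma 3.4, it leans neither way. This gives (c), and Theorem 3.5 gives (d).

For (a), first take $X_0=\{0\}$. Fix $K\ge1$, let $H$ be as in Definition 3.1, and put $J=H+K$. Define
$$E_n=\{X_n\ne\emptyset,\ \rho_t\le K\text{ for all }t<n\},\qquad a(n)=P(E_n).$$
The function $a$ is nonincreasing. Let $n_0=\max(n_*,\lceil q^{-2J}\rceil)$, where $n_*$ is a sufficiently large integer depending only on $\alpha$ and $r$. We claim that, for $n\ge n_0$,
$$a(n^4)\le\frac1n\qquad\text{or}\qquad a(n^4)\le a(n)-c\,a(n^4)^2. \tag{5}$$

Assume $a(n^4)>1/n$, so that $a(2n)>1/n$. Put $V=\max_{n\le t<2n}R_t$, and let $v$ be an integer median of $V$ given $E_{2n}$. Thus each of
$$E_{2n}\cap\{V\le v\},\qquad E_{2n}\cap\{V\ge v\}$$
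has probability at least $a(2n)/2$.

We have $v<K$. Also $v\ge-n^2$, because Lemma 2.2(b) gives
$$P(X_n\ne\emptyset,\ L_n<-n^2)\le n(1-\alpha)^n<\frac1{2n}.$$
Since $J\le n^2$, the number $D=J-v$ satisfies $H<D\le2n^2$.

The first of the two events supplies a cell that travels. The probability that $X_{2n}\neq\emptyset$, but no $t\in[n,2n)$ has $L_{t+1}\le L_t-J$, is at most
$$(1-cq^J)^n\le e^{-c\sqrt n}\le\frac1{4n}.$$
So, with probability at least $a(2n)/4$, $E_{2n}$ occurs and $L_u\le v-J=-D$ for some $u\le2n$. By reflection,
$$p(K,D,2n)\ge a(2n)/4.$$

The second event supplies a configuration to be pushed. Let $\tau$ be the first $t\ge n$ with $R_t\ge v$. The event $E_n\cap\{\tau<2n\}$ is determined at time $\tau$, and has probability at least $a(2n)/2$.

Apply Lemma 3.2 at time $\tau$, with $S=2n$. With conditional probability at least $c\,a(2n)$, within $28n^3$ generations either black dies out or a right guard exceeds $v+D-H=K$. Either event rules out $E_{n^4}$. Hence $a(n)-a(n^4)\ge c\,a(2n)^2$, proving (5).

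Put $n_k=n_0^{4^k}$. The first alternative of (5) gives $1/a(n_{k+1})\ge k+1$. The second, when $a(n_{k+1})>0$, gives
$$\frac1{a(n_{k+1})}-\frac1{a(n_k)}\ge\frac c{1+c}.$$
By induction, $a(n_k)\le C/k$ for $k\ge1$, uniformly in $K$. Moreover, $J\le CK\theta^{-K}$, so
$$\log\log n_0\le K/\kappa+\log K+C.$$

Given $\delta$, choose $\delta'\in(\delta,\kappa)$. For large $n$, take $K=\lceil\delta'\log\log n\rceil$. The largest $k$ with $n_k\le n$ then satisfies
$$k\ge\frac{1-\delta'/\kappa-o(1)}{\log4}\,\log\log n.$$
Therefore $a(n)=O(1/\log\log n)$.

If the event in (a) occurs but $E_n$ does not, there is a first $t<n$ with $\rho_t>K$, and $R_{t+1}\le\delta\log\log n$. By Lemma 2.2(a), this has probability at most
$$2\cdot2^{-(\delta'-\delta)\log\log n}=o(1/\log\log n).$$
This proves (a) for $\{0\}$. For general $X_0$, use Lemma 2.2(c) to reach a translate of $X_0$ from $\{0\}$. The bounded shifts in space and time are absorbed by slightly increasing $\delta$.

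For (b), apply (a) at the times $\nu_k=\lceil\exp(\exp k^2)\rceil$. The bounds are summable. So, almost surely on survival, $\max_{t\le\nu_k}R_t>\delta k^2$ for all large $k$. For $\nu_k\le n<\nu_{k+1}$ we have $\log\log n\le(k+1)^2$. Letting $\delta$ increase to $\kappa$ proves (b).

The statements about $L_t$ follow by reflection. ∎

Each of (b), (c) and (d) implies Levine's theorem, which was not used in the proof.

## 4 Standard Restricted Initial Conditions

Initial conditions are **standard restricted** if all cells far to the left are black and all cells far to the right are white. Let $W_t$ be the first white cell and $R_t$ the last black one. The zone of uncertainty is now $[W_t,R_t]$, which may be empty.

Levine conjectured that, in a game with both symmetries, this zone almost surely does not expand in one direction only [7, §3.3]. We prove this for the following class.

**Definition 4.1.** A simple game is **monotone** if changing another cell to a given cell's color never lowers the given cell's life probability.

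Levine's Join or Die Process is monotone. In it, a cell lives with probability $0.85$ if it agrees with both neighbors, and $0.15$ otherwise.

**Theorem 4.2.** *Let a monotone simple game be left/right and black/white symmetric. Under standard restricted initial conditions, the zone of uncertainty almost surely reaches arbitrarily far in both directions.*

*Proof.* Order the possible states of a cell within a generation as
$$\text{living white}<\text{dead}<\text{living black}.$$
With the variables fixed, these states increase with the black set. The new color of a cell is that of the first living cell, starting at the cell itself, in the direction of its coin. This is an increasing function of the states. So the evolution preserves inclusion of black sets.

Let $A_x$ be the event that $R_t\to-\infty$ for the process started from $(-\infty,x]$. Then $A_x\subset A_{x-1}$, and the two events have equal probability. Thus $A_0$ is, up to a null set, invariant under spatial shifts of the variables. By ergodicity, its probability is $0$ or $1$.

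By the symmetries, the event $W_t\to+\infty$ has the same probability. It is disjoint from $A_0$, since $W_t\le R_t+1$. Hence $P(A_0)=0$.

The proof of Lemma 2.2(b) applies to these configurations, and conditional Borel–Cantelli now gives $\sup_t R_t=\infty$ almost surely. Every standard restricted initial set contains a half-line $(-\infty,x]$, so the same holds from such a set.

In each generation there is probability at least $c$ that the next zone is nonempty and ends at $R_t+2$. To see this, let $R_t$ and $R_t+3$ live, and let the two cells between them die and point right and left respectively. So the zone itself reaches arbitrarily far to the right. The left side follows by symmetry. ∎

## 5 Examples

The following games have radius one. In both, a cell not otherwise mentioned dies with probability $\varepsilon=1/100$.

**Example 5.1 (two strategies, no symmetry).** A black cell with a white left neighbor dies with probability $1/4$. A white cell with a black left neighbor dies with probability $3/4$. Start with a black interval of length $\ell$ on a white background.

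**Example 5.2 (three strategies, left/right symmetric).** The colors are white, gray and black, and dead cells copy as in Definition 1.1. A gray cell with a white neighbor dies with probability $1/4$. A black cell with a gray neighbor dies with probability $1/2$. A white cell with a black neighbor dies with probability $3/4$. Start, on a white background, with a gray interval of length $\ell$ followed immediately by a black one of length $\ell$.

**Theorem 5.3.** *In each example, with probability tending to $1$ as $\ell\to\infty$, the nonwhite cells survive and their left border tends to $+\infty$.*

*Proof.* First run each initial border alone, between two infinite domains, using the common variables. Let $d$ be the death probability of the cell just to the right of that border. Let $u_t$ be the last cell of the left color, and $v_t$ the first cell of the right color.

Let $\xi_t$ indicate that $v_t$ dies and points left. Let $g_t$ count the consecutive dead cells immediately before $v_t$. Then
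$$v_{t+1}-v_t\ge\xi_t-2g_t.$$
The right sides are independent and identically distributed, with mean $d/2-2\varepsilon/(1-\varepsilon)$.

In the same way, $u_{t+1}-u_t\le\xi'_t+2g'_t$. Here $\xi'_t$ indicates that $u_t+1$ dies and points left, and $g'_t$ counts the consecutive dead cells starting at $u_t+2$. The mean is $d/2+2\varepsilon/(1-\varepsilon)$.

By the strong law of large numbers, with probability tending to $1$, all borders satisfy, for all $t$,
$$v_t\ge v_0+\Bigl(\frac d2-\frac1{40}\Bigr)t-\frac\ell4,\qquad u_t\le u_0+\Bigl(\frac d2+\frac1{40}\Bigr)t+\frac\ell4.$$
The speeds $d/2$ are at least $1/8$, and increase from left to right by at least $1/8$. So consecutive borders are separated by deterministic intervals of length at least $\ell/2+3t/40-2$.

With probability tending to $1$, in every generation the middle half of each such interval contains a cell with $U_{t,x}\le1/4$. That cell lives in every one of the processes. As in Lemma 2.4, the full process is then obtained by joining the separate borders, and the result follows. ∎

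Thus escape to one side, which Theorem 3.5 allows, really occurs without symmetry. The Double Glider Theorem also fails for three strategies, even with left/right symmetry. For symmetric games with two strategies, it remains open whether survival always forces linear growth on both sides.
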